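# Forgetting Without Deleting in Privacy-Preserving Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the client-server-to-user (CS2U) model of Zhang and Zhang, $n$ respondents arrive one at a time, read the multiset of collected tuples, and add one tuple each. No tuple is ever altered. We show that such a collection can nevertheless serve as the erasable memory of a trusted curator, provided that respondents follow the protocol and the adversary sees the collection once. Every streaming algorithm whose state at time $t$ has at most $\log_2 t-7$ bits, and is empty while $t<96\log_2^2 n$, can be emulated *perfectly*: the distribution of the collection depends on the current state alone. This capacity is optimal up to an additive constant. The perfect protocol is not computationally efficient. We also give a polynomial-time protocol, with inverse-polynomial error, for algorithms that have $K$ bits of memory and change a constant number of them per respondent, at addresses that may depend on the data. If $K$ is a small enough power of $n$, only the first $o(n)$ respondents must forgo contributing data. Neither protocol uses cryptographic assumptions or shared secrets.

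## 1 Introduction

An epidemiologist, Maria, wants to know how many different medications are taken by the visitors of a patient forum. The visitors will take part only if the survey conceals how common each medication is. A trusted curator could easily serve both sides. It would keep one noisy bit per medication and overwrite that bit whenever the medication is reported [9]. But the visitors do not want to show their original records to anyone.

Zhang and Zhang [1] proposed the client-server-to-user (CS2U) model for on-line collection of this kind. It lies between the server-to-user (S2U) model, where a curator holds the original data, and the client-to-user (C2U) model, where respondents randomize their data in isolation. A CS2U server keeps the multiset of submitted tuples and shows it to each new respondent, who adds one tuple. The user receives the final multiset. Zhang and Zhang compared one heuristic for this model with S2U and C2U methods experimentally. Behind that comparison is a basic question: how much of a trusted curator's power does the model have?

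There seems to be a fundamental obstacle. A curator protects people by overwriting its memory, whereas a CS2U server deletes nothing. Every multiset that a respondent ever read is still contained in the one that Maria receives.

We show that the obstacle can be overcome. The old multiset is still present, but it can be hidden among other subsets that encode every other possible past. Adding one tuple to $t$ others can erase $\log t-O(1)$ bits in this way, exactly and at every step. All logarithms are to base 2.

### 1.1 Our Contributions

We assume that respondents follow the protocol. The adversary is one respondent or the user, and has unlimited computing power. Our results are the following.

1. **Perfect forgetting.** Every streaming algorithm with at most $\log t-7$ bits of state at time $t$, and no state while $t<96\log^2 n$, can be emulated with zero error, using tuples of $O(\log n)$ bits (Theorem 1). The protocol uses very large public tables.
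2. **Optimality.** No perfect protocol can overwrite more than $\log(t+1)$ bits by adding one tuple to $t$ others (Theorem 2).
3. **Large memories.** After a set-up phase whose respondents contribute no data, a polynomial-time protocol emulates, with small statistical error, any algorithm that changes few memory bits per step. The addresses of past changes are hidden too (Theorem 4). For $n^{o(1)}$ bits of memory, $O(1)$ changes per step and inverse-polynomial error, the set-up takes $n^{o(1)}$ respondents.
4. **A separation.** After the same set-up, Maria's problem with $K$ medications can be solved with error $O(\sqrt K)$ at a constant privacy level. If all respondents apply the same randomizer independently and submit one anonymous tuple each, the error is $\Omega(K)$, however many respondents there are (Theorem 5).

### 1.2 Related Work

We take the model and the possible adversaries from [1], but depart from that paper in two respects. First, our tuples are coded strings rather than generalizations. Second, we control everything that the multiset reveals, rather than one estimate of a linking probability.

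The closest standard model is the single-message shuffle model [3, 4] of differential privacy [2]. When all respondents use one randomizer and cannot read earlier messages, pure privacy in that model reduces to local privacy [5]. Anonymity does support secure summation [6] and general secure computation [7, 8], but with several messages per party and a statistical error. One-pass secure computation [11, 12] lets each party speak once, but relies on public-key cryptography. Our curators are modeled on pan-private algorithms [9]. Robust shuffle protocols have been converted into such algorithms [10], and our results go from algorithms to protocols.

Our guarantee is a form of weak history independence [13]. Codes for write-once memory [14] allow rewriting but do not aim to hide old values. History-independent write-once stores [15, 16] hide the order in which items were inserted. We start from a store that hides the order and use it to erase content. To our knowledge, the rate at which this can be done has not been determined before.

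We borrow three ideas. The recursion in Lemma 2 adapts Pikhurko's construction of one sparse Turán system [17], so as to obtain a partition into many such systems. Placing an item at a fresh random location, as in Section 3.5, comes from oblivious RAM [18]. Enumerating subsets of messages, as in Theorem 2, is familiar from shuffle lower bounds [3, 19].

### 1.3 Road Map

Section 2 defines emulation. Section 3 states the main theorems and proves them. Section 4 derives consequences for privacy and utility, and Section 5 lists what remains open.

## 2 Emulation Problem

There are $n\ge2$ respondents, and respondent $t$ holds an original tuple $x_t$. She reads the multiset $G_{t-1}$ of collected tuples, where $G_0=\emptyset$. Using $x_t$, $G_{t-1}$ and private coins, she creates one tuple, which the server adds to form $G_t$. The server does nothing else. We call $G_t$ a *snapshot*.

The adversary knows the protocol and the order of arrival, and sees one snapshot. This is what respondent $t+1$ receives or, for $t=n$, what the user receives. The original tuples are arbitrary.

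*Example 1.* Let each $x_t$ be a bit. The first respondent draws an integer noise $Z$ and submits $Z+x_1$. Each later respondent submits $\max G_{t-1}+1$ if her bit is 1, and $\min G_{t-1}-1$ otherwise. Then $G_t$ is the interval of $t$ integers ending at $Z+x_1+\dots+x_t$. It reveals this noisy count and nothing more. The example depends on an interval having two ends, so it gives each respondent only two choices.

### 2.1 Curators

A *curator* is a streaming algorithm with a finite state set at each time. Its state $S_0$ is fixed, and $S_t$ is drawn from a distribution determined by $t$, $S_{t-1}$ and $x_t$. It has *widths* $b_1,\dots,b_n$ if $S_t\in\{0,1\}^{b_t}$. We put $b_0=0$. Width zero means that the state is empty.

### 2.2 Problem Statement

Distances between distributions are total variation distances.

**Definition 1.** *A protocol* emulates *a curator with error $\delta$ if there are decoders $\mathrm{dec}_t$ and distributions $\mu_{t,s}$ on multisets of size $t$, none depending on the original tuples, with the following property. For all $x_1,\dots,x_n$ and every $t$, the distribution of*
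$$(\mathrm{dec}_1(G_1),\dots,\mathrm{dec}_t(G_t),G_t)$$
*is within $\delta$ of that of $(S_1,\dots,S_t,G')$, where, given the states, $G'$ is drawn from $\mu_{t,S_t}$. The emulation is* perfect *if $\delta=0$.*

Thus the snapshots carry out the curator's computation, and each reveals only the current state. The problem is to determine which curators can be emulated.

The basic case is the *register*, the curator with $S_t=x_t\in\{0,1\}^{b_t}$. A *register protocol* is an emulation of it in which $\mathrm{dec}_t(G_t)=x_t$ always holds. Several copies of a register protocol can run side by side if each tuple is tagged with its copy. Each copy then uses its own size as its clock.

**Lemma 1.** *Suppose that each respondent either writes to one copy of a register protocol or submits a tuple outside the copies. Suppose that she decides what to do from her original tuple, fresh decision coins, the values and sizes of the copies, and the outside tuples. Then, conditioned on all decision coins, the copies are independent runs of the register protocol on fixed inputs.*

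*Proof.* Decoding is always correct. By induction, every decision is therefore a function of the original tuples and the decision coins. These are independent of the coins used inside the copies, and different copies use different coins. ∎

In particular, a register protocol emulates every curator of the same widths with the same error. Respondent $t$ decodes $S_{t-1}$, draws $S_t$ and writes it.

## 3 Analysis and Solution

### 3.1 Theoretical Results

**Theorem 1.** *Suppose that, for every $t$, either $b_t=0$ or*
$$t\ \ge\ 48\,(2^{b_t}+b_t\log n).\tag{1}$$
*Then there is a perfect register protocol with widths $b_t$ and tuples of $O(\log n)$ bits. Hence every curator with these widths can be emulated perfectly.*

Condition (1) holds whenever $t\ge96\log^2n$ and $b_t\le\log t-7$.

**Theorem 2.** *Suppose that a deterministic curator is emulated with error $\delta<1/2$. Fix $1\le L\le t\le n$ and a state $s$. Let $A$ be the set of values taken by $S_{t-L}$ on inputs for which $S_t=s$. Then*
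$$|A|\le\binom tL\Big/(1-2\delta).$$
*In particular, emulating the register requires $2^{b_t}\le(t+1)/(1-2\delta)$ for all $t<n$.*

*Proof.* For a multiset $G$ of size $t$, let $\Lambda(G)$ be the set of values of $\mathrm{dec}_{t-L}$ on its sub-multisets of size $t-L$. Then $|\Lambda(G)|\le\binom tL$. Given $r\in A$, run the protocol on an input with $S_{t-L}=r$ and $S_t=s$. We have $r\in\Lambda(G_t)$ with probability at least $1-\delta$, and $G_t$ is within $\delta$ of $\mu_{t,s}$. So $r\in\Lambda(G)$ with probability at least $1-2\delta$ under $\mu_{t,s}$. Sum over $r\in A$. ∎

Theorem 2 also shows that a wide register cannot be available from the start, so some set-up is necessary. If a small error is allowed, the register can be made efficient.

**Theorem 3.** *Let $b\ge1$ and $2^b\le n_0\le n$. There is a register protocol with width $0$ before time $n_0$ and width $b$ from then on, in which respondents run in expected time polynomial in $n$. Its error is zero up to time $n_0$, and at most $(t-n_0)\exp(-n_0/2^b)$ at time $t>n_0$.*

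Theorem 2 limits the number of predecessors of a state, which leaves room for large memories that change slowly. Call a curator *additive with set-up $n_0$* if:

- its state is empty before time $n_0$;
- $S_{n_0}$ has an arbitrary fixed distribution on $\mathbb Z_{2^m}^K$, where $m\ge1$;
- for $t>n_0$, the difference $S_t-S_{t-1}$ lies in a fixed set $\mathcal M$ of *moves*.

The choice of move may depend in any way on the state, the original tuple and fresh coins.

**Theorem 4.** *Let $0<\delta<1$, $\lambda=\log(2n/\delta)$ and $E=m|\mathcal M|+1$. An additive curator with set-up $n_0$ can be emulated with error $\delta$ whenever*
$$7\lambda E^2\,4^{\sqrt{\lambda\log E}}\ \le\ n_0\ \le\ n.\tag{2}$$
*Apart from one step of the curator, each respondent runs in expected time polynomial in $n$ and $K$.*

An algorithm that changes at most $r$ of its $K$ memory bits per step is additive, with $m=1$ and $|\mathcal M|\le(K+1)^r$. For inverse-polynomial $\delta$, the left side of (2) is $n^{o(1)}$ if $E=n^{o(1)}$, and is $o(n)$ if $E$ is a small enough power of $n$. For example, it is $O(n^{0.9})$ when $\delta=n^{-2}$ and $E\le n^{1/20}$.

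### 3.2 Color the Subsets

Perfect forgetting requires every possible snapshot to be consistent with every previous value. The following coloring provides this. Call a coloring of the $(j-1)$-subsets of $[n]=\{1,\dots,n\}$ *$j$-complete* if, for every $j$-subset $X$, the sets $X\setminus\{u\}$ with $u\in X$ receive all the colors.

**Lemma 2.** *If $b\ge1$ and $24(2^b+b\log n)\le j\le n$, there is a $j$-complete coloring with $2^b$ colors.*

*Proof.* Put $k(D)=\lceil8(D\ln4+1+2\ln n)\rceil$, which is at most $12D+21\log n$. Put $j_b=\sum_{i=1}^bk(2^i)$, so that $j_b\le j$. It suffices to find a $j_b$-complete coloring, since a larger set can then be colored according to its $j_b-1$ smallest elements. We use induction on $b$. Write $D=2^b$ and $k=k(D)$.

*Most colors.* Give each $(k-1)$-set $P$ an independent uniform value $f(P)\in[D]\times\{0,1\}$. Call a $k$-set $Y$ bad if more than $D/4$ of the $2D$ values are absent from $\{f(Y\setminus\{y\}):y\in Y\}$. A union bound over the set of absent values gives
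$$\Pr[Y\text{ is bad}]\le4^D(7/8)^k\le\frac1{en^2}.$$
This event is mutually independent of the events for all other $k$-sets, except the $k(n-k)\le n^2-1$ sets that share a $(k-1)$-subset with $Y$.

The Lovász Local Lemma [20] states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. We may therefore fix $f$ so that no set is bad.

Call a color $c\in[D]$ *missing* for $Y$ if $(c,0)$ or $(c,1)$ is absent. At most $D/4$ colors are missing for any $Y$. If $D=2$, none is missing, and the first component of $f$ is the required coloring.

*The missing colors.* Let $D\ge4$. By induction there is a $j_{b-1}$-complete coloring $g$ with the $D/2$ colors $[D/4]\times\{0,1\}$. Split a set of size $j_b-1$ into its $k-1$ smallest elements $P$, the next element $a$, and the remaining elements $Q$. Let $f(P)=(c,\alpha)$ and $g(Q)=(i,\beta)$. If $\alpha=\beta$, give the set color $c$. Otherwise, give it the $i$th missing color of $P\cup\{a\}$, or color 1 if there is no such color.

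Now let $X$ have size $j_b$. Let $Y$ consist of its $k$ smallest elements, and let $Z=X\setminus Y$.

- Deleting $y\in Y$ gives $P=Y\setminus\{y\}$ and $Q=Z\setminus\{\min Z\}$, so $\beta$ does not depend on $y$. If $c$ is not missing for $Y$, some $y$ gives $f(P)=(c,\beta)$, and hence color $c$.
- Deleting $z\in Z$ gives $P\cup\{a\}=Y$ and $Q=Z\setminus\{z\}$, so $\alpha$ does not depend on $z$. For every $i$, some $z$ gives $g(Q)=(i,1-\alpha)$. Hence every missing color of $Y$ occurs.

Thus all $D$ colors occur. ∎

### 3.3 Create Tuples That Forget Perfectly

We now prove Theorem 1. Respondents alternate between two *pools*. The current value is stored in the pool that was just extended, masked by the color of the other pool. The next tuple extends that other pool and thereby destroys the mask.

**Tuples.** Let $B=\max_tb_t\le\log n$. A tuple $(p,u,w)$ consists of a pool $p\in\{0,1\}$, a label $u\in[n]$ that is unique within its pool, and a payload $w\in\{0,1\}^B$. Respondent $t$ uses pool $t\bmod2$. After her submission, let $U_t$ be the set of labels in that pool, and let $C_t$ be the first $b_t$ bits of the XOR of its payloads. Then $|U_t|=\lceil t/2\rceil$, and we put $U_0=U_{-1}=\emptyset$.

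For $0\le t<n$, fix a $\lceil(t+1)/2\rceil$-complete coloring $\chi_t$ with color set $\{0,1\}^{b_t}$. It exists by (1) and Lemma 2, or trivially if $b_t=0$. Let $\chi_n$ be identically zero. Define
$$\mathrm{dec}_t(G_t)=C_t\oplus\chi_t(U_{t-1}).\tag{3}$$

**Labels.** We define the distribution of the labels backward in time. For a set $U$ of size $\lceil t/2\rceil$ and a color $\kappa\in\{0,1\}^{b_{t-1}}$, let $\rho_t(U,\kappa)$ be the least $u\in U$ with $\chi_{t-1}(U\setminus\{u\})=\kappa$. Completeness guarantees that it exists.

Let $\pi_n$ and $\pi_{n-1}$ be any distributions on label sets of the correct sizes. For $t=n,\dots,1$, draw $U$ from $\pi_t$, draw $\kappa$ uniformly and independently, and put $u=\rho_t(U,\kappa)$ and $V=U\setminus\{u\}$. Let $\pi_{t-2}$ be the distribution of $V$, and let $Q_t(u\mid V)$ be the conditional distribution of $u$. For $u\notin V$ and $U=V\cup\{u\}$, this gives
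$$\pi_{t-2}(V)\,Q_t(u\mid V)=\begin{cases}2^{-b_{t-1}}\pi_t(U)&\text{if }u=\rho_t(U,\chi_{t-1}(V)),\\0&\text{otherwise.}\end{cases}\tag{4}$$
All these objects are public and do not depend on the data. Figure 1 gives the protocol.

```
Input:  a value s of b_t bits, the multiset G of t-1 collected tuples
Output: a tuple whose addition makes the snapshot decode to s
Method:
1. p = t mod 2;  V = the set of labels in pool p;
2. draw u from Q_t( . | V);
3. draw w uniformly, subject to dec_t(G + (p,u,w)) = s;
4. return (p,u,w);
```

**Fig. 1.** Algorithm: Overwrite the Register

*Proof of Theorem 1.* Step 3 fixes exactly $b_t$ bits of $w$, and it makes decoding always correct. Consider multisets $G$ of size $t$ with the pool sizes described above. We claim that, if the last value written is $s$, then whatever the earlier values were,
$$\Pr[G_t=G]=\begin{cases}2^{\,b_t-Bt}\,\pi_t(U_t)\,\pi_{t-1}(U_{t-1})&\text{if }\mathrm{dec}_t(G)=s,\\0&\text{otherwise.}\end{cases}\tag{5}$$
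Here $U_t$ and $U_{t-1}$ are read from $G$. The right side then serves as $\mu_{t,s}$.

The claim is trivial for $t=0$. Assume it for $t-1$, with last value $r$. In particular, the set $V$ in step 1 has $\pi_{t-2}(V)>0$, so step 2 is well defined.

Fix $G$ with $\mathrm{dec}_t(G)=s$. It can arise only from a multiset $G^u$ obtained by removing the tuple with some label $u\in U_t$ from pool $t\bmod2$. By (3),
$$\mathrm{dec}_{t-1}(G^u)=C_{t-1}\oplus\chi_{t-1}(U_t\setminus\{u\}).$$
The term $C_{t-1}$ comes from the other pool, so it does not depend on $u$. Hence $G^u$ has probability zero unless $U_t\setminus\{u\}$ has color $\kappa=r\oplus C_{t-1}$. Among the labels with this property, (4) permits only $u=\rho_t(U_t,\kappa)$. For this label and $V=U_t\setminus\{u\}$,
$$\Pr[G_t=G]=2^{\,b_{t-1}-B(t-1)}\,\pi_{t-1}(U_{t-1})\,\pi_{t-2}(V)\cdot Q_t(u\mid V)\cdot2^{\,b_t-B}.$$
By (4), this equals the expression in (5), which does not involve $r$. ∎

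### 3.4 Create Tuples Efficiently

The tables $\chi_t$ and $Q_t$ may be exponentially large. To avoid them, we hide the newest tuple among the vertices of a random weighted graph.

*Proof of Theorem 3.* Let $D=2^b$. A tuple consists of a label $u\in[n]$ and a row $w_u:[n]\to\{0,1\}^b$. Each respondent chooses her label uniformly among the unused ones. For a collection $G$ with label set $I$, define
$$\mathrm{val}(G)=\bigoplus_{u,v\in I}w_u(v),\qquad\deg_G(v)=w_v(v)\oplus\bigoplus_{u\in I\setminus\{v\}}\big(w_u(v)\oplus w_v(u)\big).$$
Removing the tuple with label $v$ changes $\mathrm{val}$ by $\deg_G(v)$. For $t\ge n_0$, the decoder is $\mathrm{val}$. Let $\mu_{t,s}$ be uniform on the collections of $t$ distinctly labeled tuples with value $s$. Each of them has probability $D\big/\big(\binom ntD^{nt}\big)$.

The first $n_0-1$ respondents submit uniform rows. Respondent $n_0$ submits a row that is uniform subject to producing her value $s$. Then $G_{n_0}$ has distribution $\mu_{n_0,s}$.

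For $t>n_0$, let the old value be $r$ and the new value be $s$, and put $z=r\oplus s$. After choosing her label $u$, the respondent proceeds as follows.

1. She draws a uniform vector of $b$-bit strings, indexed by the $t$ labels, conditioned on containing $z$. This condition has probability $p=1-(1-1/D)^t>1/2$.
2. She picks a uniform position that holds $z$ and swaps its entry with that of position $u$. Call the result $d$.
3. She draws her row uniformly, subject to $\deg_{G_t}(v)=d_v$ for all $t$ labels $v$.

In step 3, the degrees of the old labels determine $w_u(v)$ for those labels, and $d_u$ then determines $w_u(u)$. So exactly $D^{n-t}$ rows qualify, and one is easy to sample. Since $d_u=z$, the new value is $s$.

Let $N(d)$ be the number of entries of $d$ equal to $z$. Summing over the $t$ possible swaps, a vector $d$ with $d_u=z$ is produced with probability $t/(pD^tN(d))$.

Suppose that $G_{t-1}$ has distribution $\mu_{t-1,r}$. A collection $G$ with value $s$ and $N$ labels of degree $z$ has exactly $N$ predecessors of value $r$. If $N\ge1$, then
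$$\Pr[G_t=G]=N\cdot\frac{D}{\binom n{t-1}D^{n(t-1)}}\cdot\frac1{n-t+1}\cdot\frac{t}{pD^tN}\cdot\frac1{D^{n-t}}=\frac{\mu_{t,s}(G)}p.$$
Otherwise the probability is zero. So $G_t$ is at distance $1-p\le\exp(-n_0/D)$ from $\mu_{t,s}$. Applying the same random step to two distributions cannot increase their distance, so the errors of successive steps at most add. ∎

### 3.5 Hide the Addresses

By Lemma 1, a bank of registers reveals only the value of each register and the number of times it was written. If $L$ perfect registers are written in turn, these numbers are public. For $t/L$ at least a sufficiently large multiple of $\log^2n$, such a bank erases $L(\log(t/L)-O(1))$ bits in $L$ steps. This matches Theorem 2 up to $O(L)$ bits.

When the addresses depend on the data, the write counts are the difficulty. In Maria's survey they would be exactly the frequencies that must be concealed. We therefore store each nonzero bit in a fresh random register.

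*Proof of Theorem 4.* Put
$$h=\Big\lceil\sqrt{\lambda/\log E}\Big\rceil,\qquad J=\lceil E\,2^{\lambda/h}\rceil,\qquad\theta=2^{\sqrt{\lambda\log E}}.$$
Let $2^b$ be the least power of two greater than $E^h$, and let $j_0=\lceil2^b\lambda\rceil$. We use $J$ copies of the register of Theorem 3, each with width $b$ and set-up $j_0$. Each can hold any subset of $[E]$ of size at most $h$, because there are at most $E^h+1$ such subsets.

Since $2^{\lambda/h}\le\theta$ and $E^h\le E\theta$, we have $J\le2E\theta$ and $j_0\le3E\theta\lambda$. Hence $Jj_0+E\le n_0$ by (2).

*Representation.* We maintain a string $z$ of $E$ bits. It consists of one block $z_g$ of $m$ bits for each move $g\in\mathcal M$, and one spare bit. Let $\gamma:\{0,1\}^m\to\mathbb Z_{2^m}$ be the bijection given by a cyclic Gray code, so that adding 1 always flips exactly one bit. Define
$$\Phi(z)=\sum_{g\in\mathcal M}\gamma(z_g)\,g\ \in\ \mathbb Z_{2^m}^K.$$
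The index of every 1 in $z$ is stored in one register. To flip a bit from 0 to 1, a respondent inserts its index into a uniformly random register. To flip it back, she removes the index from the register that holds it. Either operation takes one tuple.

An insertion into a register that already holds $h$ indices is an *overflow*. In that case, she and all later respondents submit a failure mark.

*Protocol.* The set-up has four stages.

1. The first $n_0-Jj_0-E$ respondents submit blanks.
2. The next $Jj_0$ respondents initialize the registers to the empty set.
3. For each of the $E-1$ non-spare bits, one respondent tosses a fair coin and flips either that bit or the spare bit.
4. Respondent $n_0$ draws $S_{n_0}$ and submits the tagged tuple $W=S_{n_0}-\Phi(z)$.

From then on, the decoder returns $W+\Phi(z)$. Respondent $t$ decodes $S_{t-1}$ and draws $S_t$. For $g=S_t-S_{t-1}$, she flips the bit that increments $\gamma(z_g)$.

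*Analysis without overflow.* First imagine that the registers have unlimited capacity. The decoded states then have exactly the curator's distribution, independently of the stage 3 coins and the random choices of registers. Condition on the states up to time $t\ge n_0$. Let $R_i$ be the content of register $i$, and let $N_i$ be its number of tuples. We show that the distribution of $(W,R,N)$ depends only on $t$ and $S_t$.

The counters $\gamma(z_g)$ are independent and uniform after the set-up. They have since been shifted by fixed amounts, so they remain independent and uniform. The total number of flips is $T=E-1+t-n_0$, and the weight $|z|$ has the parity of $T$. This determines the spare bit. Hence the distribution of $z$ depends only on $t$. Moreover, $W=S_t-\Phi(z)$.

Condition further on the stage 3 coins, so that the entire sequence of flips is fixed. It consists of $|z|$ insertions that have not been undone, and $(T-|z|)/2$ pairs of an insertion and its removal. All insertions choose independent uniform registers. Therefore each 1 of $z$ lies in an independent uniform register, and
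$$N_i=j_0+|R_i|+2M_i,$$
where $(M_1,\dots,M_J)$ counts $(T-|z|)/2$ further independent uniform choices. This description involves the sequence of flips only through $z$ and $T$, which proves the assertion.

*Error.* Define $\mu_{t,s}$ as follows. Draw $(W,R,N)$ from the distribution just described, with $S_t=s$. Output the blanks, the tuple $W$ and, independently for each $i$, a sample from the reference distribution of Theorem 3 for size $N_i$ and value $R_i$. If some $|R_i|>h$, output any fixed multiset of size $t$ instead.

The real protocol can be coupled with the unlimited one until the first overflow. In the unlimited process, a given insertion finds at least $h$ other indices in its register with probability at most $\binom EhJ^{-h}\le2^{-\lambda}$. So an overflow occurs with probability at most $\delta/2$.

Given decision coins that cause no overflow, Lemma 1 and Theorem 3 show that the registers are jointly within $n\exp(-j_0/2^b)\le\delta/2$ of their independent reference distributions. The total error is thus at most $\delta$. Snapshots before time $n_0$ do not depend on the data and serve as their own reference distributions. ∎

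## 4 Applications

### 4.1 Protection of Snapshots

Fix a symmetric neighbor relation on inputs. A random output is *$(\varepsilon,\delta)$-private* [2] if, for any two neighbors, the probability of any event under one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Corollary 1.** *If every state of a curator is $(\varepsilon,0)$-private, then every snapshot of an emulation with error $\delta$ is $(\varepsilon,(1+e^\varepsilon)\delta)$-private. In particular, Theorem 1 preserves pure privacy.*

*Proof.* A sample from $\mu_{t,S_t}$ is a randomized function of $S_t$, so it is $(\varepsilon,0)$-private. On each input, $G_t$ is within $\delta$ of it. ∎

Emulation also protects exact computations. By Theorem 1, after $O(q+\log q\log n)$ set-up respondents, all remaining respondents can add their inputs modulo $q$ with one short tuple each. Each respondent learns only the partial sum, and the user learns only the total. The secrecy is perfect.

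### 4.2 Comparison with S2U and C2U Collection

A trusted publisher can release a contingency table with $K$ cells by starting each counter at an integer noise value and adding one per record. With counters reduced modulo $2^m$, this curator is additive with $E=mK+1$. Under (2), the CS2U user therefore obtains the publisher's noisy table for respondents $n_0+1,\dots,n$, up to distance $\delta$ and for any noise distribution.

We finally return to Maria. Let $x_t\in[K]\cup\{\bot\}$, where $\bot$ means no medication. Call two inputs neighbors if one arises from the other by replacing *all* occurrences of one value with $\bot$. The goal is to estimate the number $F$ of distinct values of $[K]$ among $x_{n_0+1},\dots,x_n$.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Suppose that (2) holds with $E=K+2$, and that $n\ge n_0+K$.*

*(a) There is a CS2U protocol in which every snapshot is $(\varepsilon,4\delta)$-private and the user estimates $F$ with expected absolute error at most $2\sqrt K/\varepsilon+\delta K$.*

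*(b) Suppose instead that every respondent submits one tuple $R(x_t)$, using the same randomizer $R$ with independent coins. If the final multiset is $(1,1/2)$-private, then every estimator has expected absolute error at least $K/120$ on some input.*

*Proof.* (a) We emulate the density estimator of [9]. Its state $y$ starts as $K$ independent fair bits. A respondent with value $a\in[K]$ redraws $y_a$ so that it equals 1 with probability $1/2+\varepsilon/4$.

For neighboring inputs, only one coordinate changes its distribution, and its probabilities change by a factor of at most $e^\varepsilon$. The final estimate $4(|y|-K/2)/\varepsilon$ is unbiased and has variance at most $4K/\varepsilon^2$. The curator is additive with $m=1$ and $K+1$ moves. Clip the estimate to $[0,K]$, and apply Theorem 4 and Corollary 1.

(b) For distributions $P$ and $Q$, write $\omega(P,Q)=\sum\min(P,Q)$ and $\beta(P,Q)=\sum\sqrt{PQ}$. Then $\beta^2/2\le\omega\le\beta$, where the first inequality follows from Cauchy–Schwarz. Also, $\beta$ is multiplicative over independent products.

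The inputs $(a,\dots,a)$ and $(\bot,\dots,\bot)$ are neighbors. On both, the ordered submissions are distributed as a random ordering of the multiset. So their distributions $P$ and $Q$ satisfy $P(A)\le e\,Q(A)+1/2$ for every event $A$. This gives $P(A^c)+Q(A)\ge1/(2e)$, and hence $\omega(P,Q)\ge1/(2e)$. Therefore
$$\beta(R(a),R(\bot))^n\ge\frac1{2e}\qquad\text{for every }a.$$
By multiplicativity, the submissions on *any* input have $\beta\ge1/(2e)$, and thus $\omega\ge1/(8e^2)$, relative to those on $(\bot,\dots,\bot)$. Take an input with $F=K$. The expected errors on this input and on $(\bot,\dots,\bot)$ sum to at least $K\omega$. One of them is at least $K/(16e^2)>K/120$. ∎

## 5 Conclusions

A collection that only grows can still forget. Against an adversary who sees one snapshot, and after a polylogarithmic start, the $t$th tuple can perfectly erase $\log t-O(1)$ bits, and this is optimal. With a small error and a longer set-up, the CS2U model also emulates curators with polynomially large memories that change a few bits at a time.

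Three questions remain open. First, our guarantees do not cover coalitions that combine several snapshots, or respondents who corrupt the state. Second, we do not know whether Theorem 1 can be achieved efficiently, or Theorem 4 with zero error. Third, Theorem 2 leaves room for large curators that are not additive but whose states have few predecessors, and we do not know which of them can be emulated.

## References

1. Zhang, L., Zhang, W.: Generalization-based privacy-preserving data collection. In: DaWaK 2008. LNCS, vol. 5182, pp. 115–124 (2008)
2. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
3. Cheu, A., Smith, A., Ullman, J., Zeber, D., Zhilyaev, M.: Distributed differential privacy via shuffling. In: EUROCRYPT (2019)
4. Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K., Thakurta, A.: Amplification by shuffling: From local to central differential privacy via anonymity. In: SODA (2019)
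5. Balcer, V., Cheu, A.: Separating local & shuffled differential privacy via histograms. arXiv:1911.06879 (2020)
6. Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography from anonymity. In: FOCS (2006)
7. Beimel, A., Haitner, I., Nissim, K., Stemmer, U.: On the round complexity of the shuffle model. In: TCC (2020)
8. Bitansky, N., Erabelli, S., Garg, R., Ishai, Y.: Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive (2025)
9. Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N., Yekhanin, S.: Pan-private streaming algorithms. In: Innovations in Computer Science (2010)
10. Balcer, V., Cheu, A., Joseph, M., Mao, J.: Connecting robust shuffle privacy and pan-privacy. In: SODA (2021)
11. Halevi, S., Lindell, Y., Pinkas, B.: Secure computation on the web: Computing without simultaneous interaction. In: CRYPTO (2011)
12. Gordon, S.D., Malkin, T., Rosulek, M., Wee, H.: Multi-party computation of polynomials and branching programs without simultaneous interaction. In: EUROCRYPT (2013)
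13. Naor, M., Teague, V.: Anti-persistence: History independent data structures. In: STOC (2001)
14. Rivest, R.L., Shamir, A.: How to reuse a "write-once" memory. Information and Control 55, 1–19 (1982)
15. Molnar, D., Kohno, T., Sastry, N., Wagner, D.: Tamper-evident, history-independent, subliminal-free data structures on PROM storage. In: IEEE Symposium on Security and Privacy (2006)
16. Moran, T., Naor, M., Segev, G.: Deterministic history-independent strategies for storing information on write-once memories. Theory of Computing 5, 43–67 (2009)
17. Pikhurko, O.: Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443 (2025)
18. Shi, E., Chan, T.-H.H., Stefanov, E., Li, M.: Oblivious RAM with $O((\log N)^3)$ worst-case cost. In: ASIACRYPT (2011)
19. Asi, H., Feldman, V., Nelson, J., Nguyen, H.L., Talwar, K., Zhou, S.: Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201 (2024)
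20. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn., Chapter 5. Wiley (2016)
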